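# Delay Bounds Are Harder to Verify Than Codiagnosability in Stochastic Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Qiu, Xing and Fan introduced codiagnosability of *stochastic discrete event systems* (SDESs), tested it on a product of diagnosers, and asked how to compute the delay of diagnosis. We show that the cost of this product can be avoided for the test but not for the delay. For $n$ states, $m$ sites and input length $N$, the results are as follows. (1) Codiagnosability is decidable in time $(2^n+n^m)\,\mathrm{poly}(N)$, and in nondeterministic space $O(n+m\log n+\log N)$. (2) Unconditionally, a delay bound cannot be verified in nondeterministic space $N^{2-\theta}$ for any $\theta>0$, even if each site alone diagnoses the system. (3) Estimating the worst-case probability of a missed deadline within a factor $g$ is impossible in nondeterministic space $o(mn/g)$, when $m$ exceeds an absolute constant and $m,g\le n/\log^2 n$. For short deadlines this is tight up to a factor $O(\log 2g)$. (4) A delay bound given in unary can be verified in time $2^{mn}\mathrm{poly}(N)$. Under the Strong Exponential Time Hypothesis, this exponent is optimal for every fixed $m$.

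## I. Introduction

Failure diagnosis of a discrete event system infers from observed events that an unobservable failure has occurred [2]. In the decentralized setting, several sites watch the system through different projections and do not communicate [4]. In the stochastic setting, a failure may stay undetected for a long time, provided that the probability of this tends to zero [3].

Liu, Qiu, Xing and Fan [1] combined the two settings. Their *codiagnoser*, written out for two sites, runs a global diagnoser and all local diagnosers in parallel. With $n$ states and $m$ sites it has $2^{O(mn)}$ states. They left open how to compute a bound on the delay of diagnosis. The combined setting was also studied in [8].

Each setting is well understood separately. Without probabilities, codiagnosability and the validity of a delay bound are both PSPACE-complete [5]. Both are decided on a product of $m+1$ copies of the system [4, 5], whose states take $O(m\log n)$ bits. With one site, stochastic diagnosability is PSPACE-complete [6, 7], and the distribution of the delay is studied in [9]. There a diagnoser state takes $O(n)$ bits. The lower bounds we know for the combined setting are inherited from these two cases. They do not tell whether the $mn$ bits of a codiagnoser state are needed.

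In this paper, we show that the answer depends on the question asked. For testing codiagnosability, the costs of decentralization and of randomness add. For verifying a delay bound, they multiply. The resulting separation in space complexity is nearly quadratic and uses no unproved hypothesis. It also survives approximation, and we determine the trade-off between accuracy and space up to a logarithmic factor for short deadlines.

The lower bound has two ingredients. First, one set of $O(n)$ system states stores $\Omega(n)$ different bits for each site. Second, an encoding ensures that a false computation destroys most of this storage.

Distributing a computation among automata goes back to Kozen [10]. The closest unconditional result is Wehar's [11]: a nearly linear space bound for intersection of automata, which he turns into a time bound using [17]. We use the same last step. Comparing configurations by fingerprints comes from the checking of computations and memories [12, 13], and our fingerprints use Justesen's code [14].

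Section II fixes the notation. Section III gives the algorithms, and Section IV gives the lower bounds. Section V lists the remaining questions.

## II. Notations and preliminaries

### *A. Stochastic Automata and Local Estimates*

We use the model of [1]. In a stochastic automaton $G=(Q,\Sigma,\eta,q_0)$, event $\sigma$ occurs in state $q$ with probability $\eta(q,\sigma)$. If this is positive, it leads to a unique state $\delta(q,\sigma)$. The probabilities at each state sum to one. Let $n=|Q|$, and let $L(G,q)$ be the set of traces of positive probability from $q$.

Site $j\in\{1,\dots,m\}$ observes the natural projection $P_j$ onto $\Sigma_{o,j}\subseteq\Sigma$. An event is *common* if every site observes it, and *hidden* if none does. Failure events are hidden, and we consider one failure type. Let $\Psi$, assumed nonempty, be the set of traces from $q_0$ that end in a failure.

For $B\subseteq Q$ and $w\in\Sigma^*$, define
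$$B\circ_j w=\{\delta(r,\omega): r\in B,\ \omega\in L(G,r)\text{ is failure-free},\ P_j(\omega)=P_j(w)\}.$$
This operation distributes over unions of sets, and $(B\circ_j w)\circ_j w'=B\circ_j ww'$.

The *estimate* of site $j$ after $s$ is $E_j(s)=\{q_0\}\circ_j s$. The site is *silent* if $E_j(s)\ne\emptyset$, that is, if it cannot yet announce a failure. The *joint state* after $s$ is $(\delta(q_0,s),E_1(s),\dots,E_m(s))$.

### *B. Codiagnosability and Delay Bounds*

For $s\in\Psi$, let $t$ be a random continuation of length $k$. Let $p_j(s,k)$ be the probability that site $j$ is silent after $st$, and let $p_*(s,k)$ be the probability that all sites are. These depend on $s$ only through its joint state.

*Definition 1:* The *risks* at deadline $k$ are
$$R(k)=\max_{s\in\Psi}\min_j p_j(s,k),\qquad R_*(k)=\max_{s\in\Psi}p_*(s,k).$$
The system is *codiagnosable* if $R(k)\to0$, and *weakly codiagnosable* if $R_*(k)\to0$. Its *delay* is $T(\epsilon)=\min\{k:R(k)<\epsilon\}$. The delay $T_*(\epsilon)$ is defined likewise from $R_*$.

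Both risks are nonincreasing, and $R_*\le R$. The condition $R(k)\to0$ is Definition 4 of [1], and $T(\epsilon)$ is the least bound that works in that definition. For $m=1$, both notions are the A-diagnosability of [3].

*Example 1.* Suppose that an initial failure is followed by $b$ or $c$, each with probability $1/2$, and then by $a$ forever. Otherwise a hidden normal event is followed by $a$ forever. Let $\Sigma_{o,1}=\{a,b\}$ and $\Sigma_{o,2}=\{a,c\}$. Then $R(k)=1/2$ and $R_*(k)=0$ for $k\ge1$, so the two notions differ. The cycle test of [1], applied as in Example 3 there, accepts this system. We therefore treat both notions and do not rely on that test. □

An input lists the transitions, their probabilities as fractions, and the sets $\Sigma_{o,j}$. For questions about delay, it also contains $k\ge1$ in unary and a rational $\epsilon\in(0,1]$. Its length is $N$. Let $\beta$ be the bit length of $|\Sigma|$ plus that of the least common denominator of the probabilities.

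*Definition 2:* An algorithm *estimates $R$ within a factor $\gamma\ge1$* if it accepts whenever $R(k)\ge\epsilon$ and rejects whenever $R(k)<\epsilon/\gamma$. The same term applies to $R_*$.

For $\gamma=1$, such an algorithm decides whether $T(\epsilon)>k$.

### *C. Results from Complexity Theory*

Space means work space on a Turing machine. Time is measured on a random access machine unless stated otherwise. Logarithms are binary. We use the following statements.

- Nondeterministic space that is at least logarithmic is closed under complement, at the cost of a constant factor [15].
- Deterministic multitape time $\tau(N)\ge N$ can be simulated in space $O(\sqrt{\tau\log\tau})$ [17].
- The Exponential Time Hypothesis (ETH) asserts that, for some $\theta>0$, 3-SAT with $V$ variables has no $O(2^{\theta V})$ algorithm.
- By sparsification, its strong form (SETH) implies the following [16]. For each $\theta>0$ there are $\kappa,\lambda$ such that $\kappa$-SAT with $V$ variables and at most $\lambda V$ clauses has no $O(2^{(1-\theta)V})$ algorithm.

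## III. Algorithms for Codiagnosability and Delay Bounds

### *A. Testing Codiagnosability without the Codiagnoser*

Fix a site $j$. The pairs $(q,B)$ form a Markov chain, in which event $\sigma$ leads to $(\delta(q,\sigma),B\circ_j\sigma)$ with probability $\eta(q,\sigma)$.

*Definition 3:* A pair $(q,B)$ is *$j$-persistent* if $B\circ_j t\ne\emptyset$ for all $t\in L(G,q)$.

Persistence is preserved by transitions and by enlarging $B$. Graph search finds all persistent pairs in time $2^n\mathrm{poly}(N)$.

*Lemma 1:* For each $q$ there is $w_q\in L(G,q)$ such that, for all $j$ and $r$, the set $\{r\}\circ_j w_q$ is empty or forms a $j$-persistent pair with $\delta(q,w_q)$. The sets
$$Y_{q,j}=\{r:\{r\}\circ_j w_q\ne\emptyset\}$$
can be computed in time $2^n\mathrm{poly}(N)$.

*Proof:* As in the usual construction of synchronizing words, we start with the empty word and treat the pairs $(j,r)$ in turn. If the current set for $(j,r)$ is not persistent, append a shortest continuation that empties it. This has length at most $n2^n$ and is found by breadth-first search. Sets treated earlier stay empty or persistent. Only $mn$ sets have to be maintained. □

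*Proposition 1:* Write $q_s=\delta(q_0,s)$.

1. $G$ is not codiagnosable if and only if there are $s\in\Psi$ and $r_j\in E_j(s)$ such that, for each $j$, a $j$-persistent pair is reachable from $(q_s,\{r_j\})$.
2. The following are equivalent:
   - (a) $G$ is not weakly codiagnosable.
   - (b) For some trace $s$ containing a failure, every $(q_s,E_j(s))$ is $j$-persistent.
   - (c) For some trace $s$ containing a failure, every $E_j(s)$ meets $Y_{q_s,j}$.

*Proof:* A finite Markov chain avoids a closed set forever with positive probability exactly when it can reach a state from which that set is unreachable. Also, there are finitely many joint states, so limits in $k$ commute with the maxima and minima of Definition 1.

(1) By distributivity, $p_j(s,k)$ lies between the maximum and the sum, over $r\in E_j(s)$, of $\Pr(\{r\}\circ_j t\ne\emptyset)$. Hence its limit is positive exactly when this holds for a single $r$. Now apply the fact above to the chain of site $j$ and the closed set of pairs with $B=\emptyset$.

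(2) Apply the same fact to the chain of joint states and the closed set where some estimate is empty. This gives the equivalence of (a) and (b). Under (b), each $E_j(s)\circ_j w_{q_s}$ is nonempty, which gives (c). Under (c), Lemma 1 shows that $sw_{q_s}$ satisfies (b). □

*Theorem 1:* Codiagnosability and weak codiagnosability are decidable in time $(2^n+n^m)\mathrm{poly}(N)$. They are also decidable in nondeterministic space $O(n+m\log n+\log N)$.

*Proof:* As in the verifier of [4], explore the tuples $(q_s,r_1,\dots,r_m)$ with $r_j\in E_j(s)$. Two extra bits record whether $s$ contains a failure and whether it ends in one. Updating one coordinate at a time gives a graph of size $n^m\mathrm{poly}(N)$. Conditions (1) and (2c) are then checked by table lookup. This proves the time bound.

For the space bound, it suffices by [15] to certify a negative answer. Persistence is a non-reachability property, so [15] also certifies it in space $O(n+\log N)$. Guess $s$ event by event, together with a tuple as above. For condition (1), examine the sites one after another, reusing space.

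For condition (2b), extend $s$ in $m$ phases. In phase $j$, keep one guessed state for each site after $j$, and follow the whole set obtained from the current $\{r_j\}$. End the phase by certifying that this set is persistent, and then forget site $j$.

If all phases succeed, the final trace satisfies (2b). Conversely, start from a trace satisfying (2b), and in each phase use $w_q$ for the current state $q$. Every site has a sequence of states that survives all $m$ phases. If we guess these states, the set in phase $j$ remains nonempty, so it is persistent by Lemma 1. □

### *B. Verifying Delay Bounds*

*Theorem 2:*

1. $R(k)$ and $R_*(k)$ are computable in time $2^{mn}\mathrm{poly}(N)$.
2. Given an integer $1\le g\le n$, one can estimate $R$ within a factor $g$, and $R_*$ within a factor $g^m$, in nondeterministic space
$$O\big((mn/g)\log(2g)+k\beta+\log N\big).$$

*Proof:* (1) There are at most $n2^{mn}$ joint states. Graph search finds those reached by $\Psi$. The probabilities follow from $k$ steps of backward recursion, on numbers of $O(k\beta)$ bits.

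(2) Put $h=\lceil n/g\rceil$. Guess $s\in\Psi$ event by event, maintaining sets $B_j\subseteq E_j(s)$ of size at most $h$. Each member of a new set is certified by guessing a path from the old set. Every final choice of such sets can be obtained, as is seen by choosing predecessors backwards. Stored by the gaps between its members, a set takes $O(h\log 2g)$ bits.

For each $j$, enumerate the continuations $t$ of length $k$. Add the probability of $t$ to a sum whenever a guessed path certifies $B_j\circ_j t\ne\emptyset$. Accept if each sum is at least $\epsilon/g$. This takes $O(k\beta+\log N)$ further bits.

Acceptance implies $R(k)\ge\epsilon/g$. Conversely, $E_j(s)$ is a union of $g$ sets of size at most $h$. One of them has probability at least $p_j(s,k)/g$ of remaining nonempty. Thus $R(k)\ge\epsilon$ implies acceptance.

For $R_*$, use one sum and certify all sites for each $t$. The event that all sites are silent is covered by the $g^m$ choices of parts, so the threshold $\epsilon/g^m$ works. □

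*Remark 1:* Trying successive deadlines computes the delay of a codiagnosable system in time $2^{mn}\mathrm{poly}(N,T(\epsilon))$.

## IV. Lower Bounds for Verifying Delay Bounds

### *A. A Family of Diagnosable Systems*

Our systems are assembled from three parts.

- The *driver* $D$ is a partial deterministic automaton with marked states. Each unmarked state has an outgoing transition.
- The *decoy* $H$ is a partial deterministic automaton. Its set of traces is $L(H)$.
- The *probe* $F$ is an acyclic stochastic automaton with one terminal state. It generates a random word $y$ of fixed length $k$. Every such $y$ contains a common event that does not occur in $D$.

The initial state of $G$ enters $D$ or $H$ by new hidden events $u_D$ and $u_H$. From each marked state of $D$, the failure $\sigma_f$ enters $F$. The terminal state of $F$ has loops on two new common events $a$ and $a'$, with probabilities $1-p$ and $p$. Every state of $H$ receives a loop on $a$.

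Unless stated otherwise, $p=1/2$. Unspecified probabilities are positive multiples of $2^{-\lceil\log|\Sigma|\rceil}$.

*Lemma 2:* The traces in $\Psi$ are the words $s=u_Dw\sigma_f$ with $w$ accepted by $D$. Site $j$ is silent after $sy$ if and only if
$$P_j(wy)\in P_j(L(H)).\tag{1}$$
Moreover, $R(k+i)=(1-p)^iR(k)$ for $i\ge0$, and likewise for $R_*$. The system is A-diagnosable at each single site.

*Proof:* The description of $\Psi$ is immediate. A failure-free trace lies in the driver or the decoy. The driver cannot explain $y$, which gives (1). After $y$, a silent site stays silent exactly as long as only $a$ occurs. In particular $p_j(s,k+i)\le(1-p)^i$ for all $s$ and $j$. □

In the systems below, every cycle contains a common event. Thus the assumption of [1] that there is no unobservable cycle holds even at each site separately.

### *B. Computing with a Memory That Cannot Be Read*

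*Definition 4:* A *controller* is a nondeterministic Turing machine with a binary work tape, random access to an input $z$, and $M$ external *cells*. Each cell has two bits, initially zero. The controller may *flip* or *check* a specified bit of a specified cell. Neither operation returns an answer. A cell is *spoiled* forever once one of its bits is checked while equal to one. Other cells are *intact*.

A controller could guess a stored bit and then check its guess. However, a false guess would spoil only one cell. We need every false computation to spoil almost all cells. For this we use a family of erasure codes; see [18] for related families.

*Lemma 3:* Let $K=2^{17}$, $S\ge1$ and $M\ge KS$. There is a list of $M^{O(1)}$ binary $M\times S$ matrices, with entries computable in space $O(\log M)$, such that the following holds. For every set $X$ of at least $KS$ row indices, some matrix in the list has rank $S$ over $GF(2)$ on the rows in $X$.

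*Proof:* We first recall the code of [14]. Let $e\ge5$ be least with $e2^{e-1}\ge S$. Pad $v\in\{0,1\}^S$ with zeros and read it as a polynomial $f$ of degree less than $2^{e-1}$ over $GF(2^e)$. Encode it by the blocks $(f(\alpha),\alpha f(\alpha))$, for $\alpha\in GF(2^e)$.

If $v\ne0$, at least $2^{e-1}$ blocks are nonzero, and these blocks are distinct. By the entropy bound, at most $2^{0.58e}\le2^{e-2}$ words of $2e$ bits have weight at most $e/10$. So the encoding has weight at least $2^{e-2}e/10$, which is $1/80$ of its length. Pad the length to the next power of two, $L$. We obtain a linear code $\mathcal C$ of length $L\le640S$ and minimum weight at least $L/160$.

Identify the row indices with distinct elements of $GF(2^{\lceil\log M\rceil})$. Consider all maps $\varphi$ that send $x$ to the first $\log L$ bits of $\alpha x+\alpha'$. Define $A_\varphi$ by $(A_\varphi v)_x=\mathcal C(v)_{\varphi(x)}$. Its entries require only arithmetic on $O(\log M)$-bit field elements.

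For random $\alpha,\alpha'$, the values $\varphi(x)$ are uniform and pairwise independent. By Chebyshev's inequality, a given position lies outside $\varphi(X)$ with probability at most $L/|X|<1/160$. Hence some $\varphi(X)$ omits fewer than $L/160$ positions. It then meets the support of every nonzero codeword, so $A_\varphi$ has rank $S$ on $X$. □

We write a configuration of a Turing machine as its state and head positions, followed by its work tape.

*Lemma 4:* Let $\mathcal U$ be a fixed nondeterministic machine whose configurations on input $z$ have $S$ bits. Let $g\ge1$, $M\ge gKS$ and $|z|\le M^4$. There is a controller with $M$ cells and $O(\log M)$ work bits such that:

1. If $\mathcal U$ accepts $z$, some accepting run leaves every cell intact.
2. Every accepting run that leaves at least $M/g$ cells intact guesses, along the way, a complete accepting computation of $\mathcal U$ on $z$.

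The program depends only on $\mathcal U$, and the numerical parameters are on its initial tape. For large $M$, the constant in $O(\log M)$ is absolute.

*Proof:* The first bits of the cells form one *bank*, and the second bits form another. The controller performs one round for each matrix $A$ of Lemma 3. To *add* a vector $v$ to a bank, it goes through the positions $l$ with $v_l=1$ and flips that bank's bit in each cell $x$ with $A_{xl}=1$. This needs only one bit of $v$ at a time. A round has three steps.

*Step 1:* Add the initial configuration of $\mathcal U$ to the current bank.

*Step 2:* Repeat the following any number of times. Guess configurations $v,v'$ in parallel, bit by bit, and verify that $v'$ is a successor of $v$. Meanwhile, add $v$ to the current bank and $v'$ to the other bank. Then check the current bank in every cell, and exchange the roles of the banks.

*Step 3:* Guess an accepting configuration $v$, add it to the current bank, and check that bank in every cell.

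The controller accepts after the last round. To verify a successor it stores only states, head positions and counters, so $O(\log M)$ bits suffice. Following a true accepting computation in every round proves (1).

For (2), let $X$ be the set of cells intact at the end, so $|X|\ge KS$. By induction, both banks vanish on $X$ at the start of each round. Also by induction, before each guess of $v$, the other bank vanishes on $X$ and the current bank agrees on $X$ with $A\bar v$. Here $\bar v$ is the preceding $v'$, or the initial configuration. The next check therefore forces $A(v+\bar v)$ to vanish on $X$.

In a round whose matrix has rank $S$ on $X$, this means $v=\bar v$ every time. That round follows a true accepting computation. □

### *C. Construction of a Stochastic Automaton from a Controller*

Arrange the cells in $\mu$ rows of width $W=2^b$, where $\mu b\le W$. Cell $(j,x)$ has a row number $j\in\{1,\dots,\mu\}$ and a column $x$, both written with $b$ bits. Since $M=\mu W\le W^2$, there is an absolute constant $c$ such that the controller of Lemma 4 uses at most $(c-1)b$ work bits for large $b$.

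*Proposition 2:* For such a controller and all large $b$, one can construct in space $O(b)$ a system as in Lemma 2 with $\mu+c$ sites, at most $CW$ states, $O(b+|z|)$ events and $k=\mu(4b+1)$, such that
$$R(k)=\max\ \min_{j\le\mu}\pi_j,\qquad R_*(k)=\max\ \prod_{j\le\mu}\pi_j.\tag{2}$$
Here $C$ is an absolute constant, the maxima range over accepting runs of the controller, and $\pi_j$ is the fraction of row $j$ left intact. An empty maximum is zero.

*Proof:* There is one *row site* for each row, and there are $c$ *register sites*.

*Step 1: Replace addressed operations by broadcasts.* Give each cell a flag. We use the following instructions, where $1\le i\le b$ and $v\in\{0,1\}$.

| Instruction | Effect on cell $(j,x)$ |
|---|---|
| skip | none |
| raise | sets the flag |
| row$(i,v)$ | clears the flag if $j_i\ne v$ |
| col$(i,v)$ | clears the flag if $x_i\ne v$ |
| flip$(v)$, check$(v)$ | flips or checks bit $v$ if the flag is set |
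| test$(i,v)$ | spoils the cell if the flag is set and $x_i\ne v$ |

To address a cell, the controller issues raise and then scans a fixed address field on its tape, issuing row and col instructions. So we may assume that each step issues one instruction, determined by the transition and the head position. The controller never issues test.

*Step 2: Split the controller into registers.* Cut its tape into $c-1$ pieces of $b$ bits. The control state and head position form one more piece. Each piece has at most $W$ values.

There is one *rule* for each ordinary transition and each head position. There is also one query rule for each position of $z$. It requires the query state and the corresponding address on the tape, and it enters the state recording that input bit. A final rule, end, requires an accepting state.

This gives $O(b+|z|)$ rules. Each rule acts by a separate partial function on each piece. A sequence of rules is a run exactly when, on every piece, their composition is defined at the initial value.

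*Step 3: Define the observations and the driver.* The events are as follows.

- The rules, a new event tick, and all instructions other than row$(i,v)$ are common.
- The events keep$(i,v)$ and drop$(i,v)$ are observed by exactly the row sites $j$ with $j_i=v$.
- The event $\iota_0$ is observed by exactly the row sites. For $1\le h\le c$, the event $\iota_h$ is observed only by register site $h$.
- The events $u,u'$ are hidden.

Spell an instruction $I$ as $\langle I\rangle=I$, except that
$$\langle\mathrm{row}(i,v)\rangle=\mathrm{keep}(i,v)\ \mathrm{drop}(i,1-v)\ \mathrm{tick}.$$
Row site $j$ sees exactly one event of this word before tick. It is a keep event if $j_i=v$, and a drop event otherwise.

The driver accepts the words
$$w=\iota_0\iota_1\cdots\iota_c\ \rho_1\langle I_1\rangle\cdots\rho_l\langle I_l\rangle\ \mathrm{end},$$
where the $\rho_i$ are arbitrary rules other than end, and $\rho_i$ issues $I_i$. Apart from the initial path and the marked state, it needs one central state and one short return path per instruction. So it has $O(b)$ states.

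*Step 4: Construct the decoy.* For $h\ge1$, the event $\iota_h$ leads from the initial state to the initial value of piece $h$. On the values of this piece, rules act by their partial functions. Tick and the common instructions are loops.

The event $\iota_0$ leads to a path of $W$ states joined by $u$. From its $x$-th state, $u'$ leads to $(x,0,0,0)$. A *cell state* $(x,y_0,y_1,f)$ records a column, two bits and a flag. It records no row, so the same states serve all row sites.

On cell states, rules are loops and common instructions act as in the table. A transition is undefined if it would spoil the cell. Every keep event leads to a primed copy of the current state. Every drop event leads to the primed copy with the flag cleared. The only transition of $H$ from a primed state is tick, which removes the prime. Tick is undefined at unprimed cell states.

The decoy has at most $(c+17)W+1$ states.

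*Step 5: Construct the probe.* Let $\xi_1,\dots,\xi_\mu$ be independent uniform words of $b$ bits. For $j=1,\dots,\mu$, the probe emits
$$\mathrm{raise}\ \langle\mathrm{row}(1,j_1)\rangle\cdots\langle\mathrm{row}(b,j_b)\rangle\ \mathrm{test}(1,\xi_{j,1})\cdots\mathrm{test}(b,\xi_{j,b}).$$
It need not remember the random bits, so it has $k+1=O(W)$ states. Test events are common and do not occur in the driver. All transitions of the three parts can be listed using counters of $O(b)$ bits.

*Step 6: Evaluate condition (1).* A trace of $H$ matching the view of register site $h$ must begin with $\iota_h$, and is then determined. It exists exactly when the rules of $w$ can be applied to piece $h$. If the rules do not form an accepting run, some register site therefore announces the failure for every $y$. Such a word $w$ contributes zero to both risks. If they do form an accepting run, all register sites are silent.

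A trace of $H$ matching the view of row site $j$ must begin with $\iota_0$ and choose a column $x$. In this trace, each tick is immediately preceded by exactly one keep or drop event since the last common event. The site has seen such an event before each tick, so the trace must use that event. Any other keep or drop event can occur only at the very end, where it is irrelevant.

The trace therefore follows precisely the history of cell $(j,x)$. It exists exactly when that cell is intact after $wy$.

The probe spoils every cell of row $j$ except $(j,\xi_j)$. Hence row site $j$ is silent exactly when the run left $(j,\xi_j)$ intact. These events are independent and have probabilities $\pi_j$. This proves (2). □

### *D. The Unconditional Lower Bound*

*Theorem 3:* Let $m=m(n)$ and $g=g(n)$ be integers computable in space $O(\log n)$, such that for all large $n$,
$$2c\le m\le n/\log^2n,\qquad 1\le g\le n/\log^2n.$$
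On systems with at most $n$ states and $m$ sites, no nondeterministic algorithm using space $o(mn/g)$ estimates $R$ within a factor $g$, or $R_*$ within a factor $g^{m-c}$.

This holds even for systems that are A-diagnosable at every site and have $O(\log n)$ events, with $k=O(m\log n)$, $\beta=O(\log\log n)$ and $N=O(n\log^2n)$.

*Proof:* Let $\mathcal U$ be a universal nondeterministic machine with input $z=(x,\ell)$. Here $x$ is a padded code of a nondeterministic machine with a binary work tape, and $\ell$ is a binary number. The machine $\mathcal U$ accepts exactly when machine $x$ accepts input $x$ within $\ell$ work cells. Its configurations have $S=O(\ell+|z|)$ bits.

We may assume that $C$ is a power of two. Given $x$, put
$$n=2^{|x|},\qquad W=n/C,\qquad \mu=m-c,\qquad \ell=\lfloor\theta mn/g\rfloor.$$
We have $\mu\ge m/2$ and $|z|=O(\log n)=o(mn/g)$. For a small absolute $\theta>0$ and large $n$, it follows that $\mu W\ge gKS$ and $\mu b\le W$.

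Apply Lemma 4 and Proposition 2. The resulting system has $O(n\log n)$ transitions, each described by $O(\log n)$ bits, so it has the stated parameters.

If $\mathcal U$ accepts $z$, then (2) gives
$$R(k)=R_*(k)=1.\tag{3}$$
Otherwise, the mean of the $\pi_j$ is less than $1/g$ in every accepting run. The inequality of arithmetic and geometric means gives
$$R(k)<1/g,\qquad R_*(k)<g^{-(m-c)}.\tag{4}$$

Suppose that an estimation algorithm uses space $o(mn/g)$. With $\epsilon=1$, it distinguishes (3) from (4). Each bit of its input can be recomputed from $x$ in space $O(\log n)$. By [15], we obtain a machine that uses $o(\ell)$ binary work cells and, for all long $x$, accepts $x$ exactly when machine $x$ does not accept $x$ within $\ell$ cells. Running it on a sufficiently padded copy of its own code gives a contradiction. □

*Remark 2:* On these inputs $k\beta=o(mn/g)$, so Theorem 2 uses space $O((mn/g)\log 2g)$. For $R$, the two bounds differ by a factor $O(\log 2g)$. For constant $g$, the optimal space is of order $mn$. For $R_*$, even an error factor $2^{m-c}$ saves only a constant factor of space.

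*Corollary 1:* The following statements hold for $T$ and $R$, and also for $T_*$ and $R_*$.

1. For every $\theta>0$, the question $T(1/2)\le k$ is not decidable in nondeterministic space $O(N^{2-\theta})$. Nor is it decidable by a deterministic multitape Turing machine in time $O(N^{4-\theta})$. In contrast, both forms of codiagnosability are decidable in nondeterministic space $O(N\log N)$.
2. Let $m$ be as in Theorem 3. No deterministic algorithm using space $o(mn)$ outputs a number between $T(1/2)$ and $2^{n/2}T(1/2)$ for all codiagnosable systems with at most $n$ states and $m$ sites.
3. Under ETH, there is $\theta>0$ such that, for all fixed integers $m\ge2c$ and $g\ge1$, the risk cannot be estimated within a factor $g$ in time $2^{\theta mn/g}\mathrm{poly}(N)$.

*Proof:* (1) Take $g=2$ and $m=\lfloor n/\log^2n\rfloor$. The question distinguishes (3) from (4), and $N^{2-\theta}=o(mn)$. The time bound follows from [17]. The last assertion follows from Theorem 1.

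(2) Take $g=2$ and $p=2^{-n}$. The system is still constructible in space $O(\log n)$. In case (4), the delay is at most $k\le n$. In case (3), it exceeds $2^{n-1}$, by Lemma 2 and $(1-p)^i\ge1-ip$. The bit length of the output distinguishes the two cases.

(3) Let $\mathcal U$ decide 3-SAT on $V$ variables with $S=\Theta(V)$. After removing repeated clauses, $|z|=O(V^3\log V)$. Take the least power of two $W$ with $(m-c)W\ge gKS$. For large $V$, Lemma 4 and Proposition 2 give a polynomial-time reduction with $mn/g=O(V)$. The constant is independent of $m$ and $g$. □

*Example 2.* Let $\mathcal U$ be a binary counter on $\Theta(mn)$ bits that accepts on overflow, with $m$ as in Theorem 3 and $g=2$. The resulting system has $R(k)=1$. By Lemma 4(2), however, every $s\in\Psi$ with $\min_jp_j(s,k)\ge1/2$ has length $2^{\Omega(mn)}$.

A shortest such trace repeats no joint state before its failure. A state of the codiagnoser of [1] determines all the estimates $E_j$. So the reachable part of the codiagnoser has $2^{\Omega(mn)}$ states, although there are only $O(\log n)$ events. □

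### *E. The Exact Exponent for a Fixed Number of Sites*

The preceding construction loses a constant factor in the number of states. With a larger alphabet, this loss can be removed. We use the familiar device of encoding variables in groups, as in [19].

*Theorem 4:* Assume SETH, and fix $m\ge1$ and $0<\theta<1$. Neither of the questions
$$T\big(1-\tfrac1{4m}\big)\le1,\qquad T_*\big(\tfrac34\big)\le1$$
is decidable in time $2^{(1-\theta)mn}\mathrm{poly}(N)$, even for systems that are A-diagnosable at every site.

*Proof:* Take a $\kappa$-CNF formula with $V$ variables and at most $\lambda V$ clauses. Let $d$, which is even, and $h$ be constants chosen below.

*Step 1: Group the variables and clauses.* Put $e=\lfloor\log\binom d{d/2}\rfloor$. Fix an injection $\chi$ from $\{0,1\}^e$ to the subsets of $\{1,\dots,d\}$ of size $d/2$. Adding dummy variables, form groups $(j,i)$ of $e$ variables each, where $j\le m$ and $i\le\ell=\lceil V/(me)\rceil$. Call $i$ the *column* of the group.

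Divide the clauses into batches of at most $h$. Each batch lists the at most $\kappa h$ columns that it mentions. Add $\lceil\ell/h\rceil$ batches without clauses, each listing at most $h$ columns, so that every column is listed. The number of batches is $Z\le(\lambda V+\ell)/h+2$.

A *local assignment* is an array $\alpha=(\alpha_{j,l})$ of $e$-bit words, with $j\le m$ and $l\le\kappa h$. In a batch whose $l$-th column is $i$, it assigns $\alpha_{j,l}$ to group $(j,i)$. The number of arrays is independent of $V$.

*Step 2: Define the observations and the driver.* For each batch $\nu$, there is a common event close$(\nu)$. For each $\alpha$ satisfying that batch, there is a common event open$(\nu,\alpha)$. The driver is one marked state with loops on all these events.

There are also events $u_1,\dots,u_m$, and site $j$ observes all of them except $u_j$. Neither the driver nor the probe emits them. So a decoy trace matching the view of site $j$ may use $u_j$, but none of the others.

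*Step 3: Construct the decoy.* Besides its initial state, it has three parts.

- A *counter* is a path of $2Z+1$ states. It reads open$(1,\cdot)$ close$(1)\cdots$ open$(Z,\cdot)$ close$(Z)$.
- There are *memory states* $(i,x)$, for $i\le\ell$ and $x\le d$, and a constant number of auxiliary states. If $i$ is the $l$-th column of batch $\nu$, there are transitions
$$(i,x)\xrightarrow{\mathrm{open}(\nu,\alpha)}[\alpha,l,x]\xrightarrow{u_j}[l,x]\xrightarrow{\mathrm{close}(\nu)}(i,x).$$
The middle transition exists exactly when $x\in\chi(\alpha_{j,l})$. On memory states of unlisted columns, the open and close events of $\nu$ are loops.
- For each $j$, there is an *idle state* $o_j$, with loops on all open and close events.

From the initial state, $u_j$ leads to $o_j$. Distinct hidden events lead to each memory state and to the first counter state.

*Step 4: Construct the probe.* It emits one new common event $(j,r)$. The site $j$ is uniform. Independently, $r$ is the last counter state with probability $1/2$, and a uniform memory state otherwise. In the decoy, $(j,r)$ is a loop at $r$ and at each $o_{j'}$ with $j'\ne j$.

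*Step 5: Evaluate the risks.* Fix a driver word $w$. Let $X_j$ be the set of decoy states reached by traces with projection $P_j(w)$. After the event $(j,r)$, all sites other than $j$ are silent, through their idle states. Site $j$ is silent exactly when $r\in X_j$. With $\pi_j=\Pr(r\in X_j)$, we get
$$p_j(s,1)=1-\frac{1-\pi_j}{m},\qquad p_*(s,1)=\frac1m\sum_j\pi_j.$$

If $w$ does not take the counter to its last state, then $\pi_j\le1/2$. Otherwise, $w$ gives one satisfying local assignment for each batch. In that case, $(i,x)\in X_j$ exactly when $x$ belongs to the code of every value given to group $(j,i)$. At least one value is given. So there are at most $d/2$ such $x$, with equality exactly when all these values agree.

Hence $\pi_j\le3/4$ always. Equality holds for all $j$ exactly when $w$ lists the restrictions of one satisfying assignment. Satisfiability is therefore equivalent to $R(1)\ge1-1/(4m)$, and also to $R_*(1)\ge3/4$.

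Finally, $n=\ell d+2Z+O(1)$ and $N=\mathrm{poly}(V)$. Since $d/e\to1$, we can choose $d$ and $h$ so that $mn\le(1+\theta)V$ for large $V$. The supposed algorithm would then decide the formula in time $2^{(1-\theta^2)V}\mathrm{poly}(V)$ for all $\kappa$ and $\lambda$. This contradicts SETH. □

## V. Concluding Remarks

The codiagnoser of [1] is not needed to test codiagnosability, since one full local estimate at a time suffices. For the delay question raised there, storing all local estimates is optimal in the worst case. This holds unconditionally for space, up to a constant factor, for the short deadlines and the range of $m$ in Theorem 3. Under SETH it holds for the time exponent, for every fixed $m$.

Three questions remain. We do not know whether the factor $\log 2g$ between Theorems 2 and 3 can be removed. The alphabet in Theorem 4 grows with $n$, and the exact exponent for fixed alphabets is open. Finally, our delay algorithm takes time polynomial in the deadline rather than in its bit length, so deadlines written in binary may be harder still.
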